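# A short proof that finite group environments can be learned, but not efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent moves through an unknown finite group by applying generators, and it observes only the names of the states it reaches. Bartók, Szepesvári and Zilles proved that a deterministic agent can always learn the word problem of the group without making a wrong conjecture. They also proved that, for arbitrary generators, no such agent can learn it with a number of actions polynomial in the logarithm of the group size and the sum of the orders of the generators.

We give a short, self-contained proof of both statements. The first follows from greedy graph exploration, and the second from the classical adversary argument for Simon's problem. Neither needs group presentations or word rewriting. The lower bound already holds for Abelian groups, which answers a question of the same authors in the negative.

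*Key words:* active learning, finite groups, word problem, graph exploration, query lower bounds

## 1 Introduction

Suppose an agent is placed in an environment whose states are the elements of an unknown finite group and whose actions multiply the current state by generators. The agent can recognize a state it has visited before, but the name of a state tells it nothing else. Its task is to find out which action sequences lead back to where they began. Can it do so, and how many actions does it need?

Bartók, Szepesvári and Zilles [4,5] introduced this model. Their main theorem [5, Theorem 17] says that the task can always be completed with a single, correct conjecture. It also says that the task cannot in general be completed efficiently, even if the agent may revise its conjectures.

Their proof treats groups through presentations. For the positive statement, it dovetails a search for relations with a search for a length at which all words can be shortened. It then appeals to the uniform solvability of the word problem for finite presentations of finite groups. For the negative statement, it first simulates an arbitrary learner by one with binary observations [5, Lemma 15]. It then compares two dihedral groups, using an invariant of word rewriting and a count of normal forms. We know of no simpler proof in the literature.

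The proof given here (Theorem 3) works with the visited states and needs none of these steps. To learn the group, the agent walks to the nearest untried transition until none is left. To defeat an efficient agent, we run it in $\mathbb Z_2^m$ and then factor out a vector that is not a difference of two states it has visited. The agent does not notice the change, but the word problem is now a different one.

Since the groups in this argument are Abelian, it also settles a question left open in [5, Sections 4.3 and 7]: finite Abelian groups are not efficiently learnable from arbitrary generators. This remains true for generating sets of minimum size, whereas efficient learning is possible if the number of generators is bounded by a constant (Theorem 5). The original proof has its own by-product, a lower bound for dihedral groups generated by two reflections. We recover that separately (Proposition 4).

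Both of the underlying ideas are known in other settings. Walking to the nearest unexplored edge is a standard strategy, analyzed for example by Koenig and Smirnov [8]. For the exploration of directed graphs see Deng and Papadimitriou [7] and Albers and Henzinger [1]. The closest argument to our lower bound is the deterministic lower bound for Simon's problem [10], as presented by Cai and Qiu [6, Theorem 6] and Nayak [9, Theorem 2.1]. We take from it the choice of a vector that avoids all observed differences. An earlier result of the same kind is due to Babai and Szemerédi [2], who showed that the order of an Abelian black-box group cannot be computed classically in polynomial time. Our contribution is to apply these ideas to the model of [5], where they shorten the proof and strengthen the conclusion. For the related problem of recovering a whole multiplication table from product queries, see Balister, Illingworth, Scott and Tamitegama [3]. No result of these papers is assumed below.

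Section 2 fixes notation and Section 3 recalls the model. The whole proof of the main theorem is in Section 4.1. Sections 4.2 and 4.3 contain the additional results on dihedral and Abelian groups.

## 2 Preliminaries

Let $G$ be a finite group with neutral element $\lambda$, and let $A\subseteq G$ be a nonempty generating set. We write $A^*$ for the set of finite words over $A$ and $G(w)$ for the product of the letters of $w\in A^*$. Since $G$ is finite, each of its elements equals $G(w)$ for some $w\in A^*$. A procedure *solves the word problem* for $(G,A)$ if it decides, for every $w\in A^*$, whether $G(w)=\lambda$.

The order of an element $a$ is $\sigma(a)$, the additive group of integers modulo $k$ is $\mathbb Z_k$, and $\mathbb N=\{0,1,2,\dots\}$. Logarithms have base 2. We abbreviate

$$\|G,A\|=\log|G|+\sum_{a\in A}\sigma(a).$$

## 3 The model of learning

This section restates Definitions 10–13 of [5] for finite groups.

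### 3.1 Group environments

The *environment* of $(G,A)$ has state set $G$, and action $a\in A$ leads from state $s$ to state $sa$. The agent knows the actions only as $|A|$ distinct symbols. It knows the states only by their *names*, which are given by an arbitrary injection $G\to\mathbb N$. Thus, as in [5], names reveal only whether two states are equal.

### 3.2 Agents

**Definition 1 (Learning algorithm)** A *learning algorithm* is a deterministic algorithm whose input consists of the action symbols and the name of a start state $s_0$. In Step $n=0,1,2,\dots$ it chooses an action $a_n$ and receives the name of $s_{n+1}=s_na_n$. It then outputs either "?" or a decision procedure on $A^*$, called a *conjecture*.

**Definition 2 (Learning criteria)** An algorithm $L$ *learns* $(G,A)$ with *sample-complexity* at most $n_0$ if, for every start state and every naming, its output in each Step $n\ge n_0$ solves the word problem for $(G,A)$. Suppose $L$ learns every pair in a class $\mathcal C$. Then $L$ learns $\mathcal C$

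- *finitely*, if every conjecture it makes on a pair in $\mathcal C$ is correct;
- *efficiently*, if there is a polynomial $q$ such that its sample-complexity on each $(G,A)\in\mathcal C$ is at most $q(\|G,A\|)$;
- *finitely efficiently*, if both conditions hold.

To learn a class of groups *from arbitrary generators* is to learn the class of all pairs $(G,A)$ in which $G$ belongs to the class and $A$ generates $G$. Only actions are counted, and running time plays no role.

## 4 An analysis of learning finite groups

We first treat all finite groups and then turn to two subclasses.

### 4.1 The general result

**Theorem 3** ([5, Theorem 17]) *The following statements hold.*

1. *No algorithm learns all finite groups efficiently from arbitrary generators.*
2. *Some algorithm learns all finite groups finitely from arbitrary generators.*

**Proof**

*Proof of 2.* The algorithm keeps a table of the transitions $(s,a)\mapsto sa$ it has observed. Call a word *known at* $s$ if every transition on its path from $s$ is in the table. The algorithm outputs "?" as long as the following loop runs.

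> While some word is not known at the current state, execute a shortest such word.

Breadth-first search in the table finds such a word or shows that none exists. Each round adds an entry to the table, which has at most $|A||G|$ entries. So the loop ends, in a state $s$ at which every word is known.

From then on the algorithm acts arbitrarily and always outputs this procedure: given $w$, follow $w$ from $s$ in the table, and accept if and only if the path ends in $s$. The procedure is correct, because $s\,G(w)=s$ if and only if $G(w)=\lambda$.

*Proof of 1.* Suppose $L$ is an efficient learner with polynomial $q$. By enlarging $q$, we may assume its coefficients lie in $\mathbb N$. Choose $m$ so large that $n=q(3m)$ satisfies

$$(n+m+2)^2<2^m.$$

Let $G=\mathbb Z_2^m$ and let $A$ consist of the $m$ unit vectors. Fix a naming, run $L$ from $s_0=0$ through Step $n$, and put

$$X=\{s_0,\dots,s_{n+1}\}\cup A.$$

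Since $|X|^2<2^m$, some $v\in G$ is not of the form $x-y$ with $x,y\in X$. Then $v\ne0$, and the quotient map

$$\pi:G\to H=G/\{0,v\}$$

is injective on $X$. We may therefore give each generator $\pi(a)$ of $H$ the symbol of $a$, and each state $\pi(x)$ with $x\in X$ the name of $x$. The other states of $H$ receive unused names.

Now run $L$ on $(H,\pi(A))$ from $\pi(s_0)$. Suppose that at the start of Step $i\le n$ it is in $\pi(s_i)$ and has seen the same names as in the first run. It then chooses the same action symbol, moves to $\pi(s_i)+\pi(a_i)=\pi(s_{i+1})$, and again sees the same name. By induction, the two runs produce the same output in Step $n$.

Both $\|G,A\|$ and $\|H,\pi(A)\|$ are at most $m+2m=3m$, so this output must solve both word problems. But a word with value $v$ in $G$ is neutral in $H$ and not in $G$. This is a contradiction. $\square$

### 4.2 Learning dihedral groups

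The proof of Theorem 3.1 uses a growing number of actions. The original proof shows that two actions suffice for a negative result, by comparing the dihedral groups $D_k$ and $D_{k+1}$, where $|D_k|=2k$ (cf. [5, Corollary 18]). This comparison also becomes short when it is made on states.

**Proposition 4** *For each $k\ge3$, let $D_k$ be generated by two reflections $a,b$ whose product has order $k$. No algorithm has sample-complexity at most $k-2$ on both $D_k$ and $D_{k+1}$. In particular, the class of these pairs $(D_k,\{a,b\})$ is not efficiently learnable.*

**Proof** Realize $a$ and $b$ as the maps $x\mapsto1-x$ and $x\mapsto-1-x$ on $\mathbb Z_{2k}$, composed from left to right. Then $ab$ is $x\mapsto x-2$. So $D_k$ consists of the maps $x\mapsto c+x$ with $c$ even and $x\mapsto c-x$ with $c$ odd. Evaluation at $0$ is thus a bijection $D_k\to\mathbb Z_{2k}$, and it identifies the environment with $\mathbb Z_{2k}$ under these two maps.

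Name each state by (a fixed code for) its representative in $\{-k+1,\dots,k\}$, and start in $0$. Do the same with $k+1$ in place of $k$. Over the integers, an action increases the absolute value by at most 1. Hence the first $k-1$ actions involve no modular reduction in either environment, and the outputs in Step $k-2$ coincide. They cannot both be correct, since $(ab)^k$ is neutral in $D_k$ but not in $D_{k+1}$.

The last assertion follows because $k-2$ outgrows every polynomial in $\log(2k+2)+4$. $\square$

### 4.3 Learning Abelian groups

A finite Abelian group can be learned efficiently if it is known to be the direct product of the cyclic groups generated by the individual actions [5, Theorem 22]. The question left open there is whether this assumption can be dropped. The two halves of the proof of Theorem 3 give the following answer.

**Theorem 5** *The following statements hold.*

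1. *Finite Abelian groups are not efficiently learnable from arbitrary generators. This already holds for the class of groups $\mathbb Z_2^m$, $m\ge1$.*
2. *Finite Abelian groups are not efficiently learnable from generating sets of minimum size.*
3. *For each fixed $r$, finite Abelian groups are finitely efficiently learnable from generating sets of size at most $r$.*

**Proof**

*Proof of 1.* The proof of Theorem 3.1 uses only $G=\mathbb Z_2^m$ and $H\cong\mathbb Z_2^{m-1}$.

*Proof of 2.* Repeat that proof with $G=\mathbb Z_4^m$, its unit vectors $A$, and $n=q(6m)$. The subgroup $2G$ has $2^m>|X|^2$ elements, so $v$ can be chosen in $2G$. Then $\{0,v\}$ is again a subgroup. Both $G$ and $H=G/\{0,v\}$ map onto $G/2G\cong\mathbb Z_2^m$, so neither can be generated by fewer than $m$ elements. Thus $A$ and $\pi(A)$ have minimum size. Both $\|G,A\|$ and $\|H,\pi(A)\|$ are at most $2m+4m=6m$, and the same contradiction follows.

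*Proof of 3.* Use the algorithm of Theorem 3.2. A shortest unknown word follows a path in the table without repeating a state and then takes one new transition. Each of the at most $|A||G|$ rounds therefore takes at most $|G|$ actions, and the sample-complexity is at most $|A||G|^2$. If $G$ is Abelian and $|A|\le r$, then

$$|G|\le\prod_{a\in A}\sigma(a)\le\|G,A\|^r.$$

So the polynomial $q(x)=r\,x^{2r}$ suffices. $\square$

## 5 Conclusions

Both parts of the theorem of Bartók, Szepesvári and Zilles follow from looking at what the agent has observed. A table of transitions that is closed under all actions determines the word problem. A short walk in $\mathbb Z_2^m$ does not, because it looks the same in a proper quotient.

Consequently, commuting actions of small order do not guarantee efficient learning, even when no action is redundant. It would be interesting to characterize the classes of generating sets from which finite Abelian groups can be learned efficiently. The direct-product generators of [5] and the generating sets of bounded size in Theorem 5.3 are two such classes.

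## References

[1] S. Albers, M. R. Henzinger, Exploring unknown environments, SIAM Journal on Computing 29 (2000) 1164–1188.

[2] L. Babai, E. Szemerédi, On the complexity of matrix group problems I, in: Proc. 25th IEEE Symposium on Foundations of Computer Science, 1984, pp. 229–240.

[3] P. Balister, F. Illingworth, A. Scott, Y. Tamitegama, Reconstructing groups, arXiv:2612.23357, 2026.

[4] G. Bartók, Cs. Szepesvári, S. Zilles, Active learning of group-structured environments, in: Proc. 19th International Conference on Algorithmic Learning Theory, 2008.

[5] G. Bartók, Cs. Szepesvári, S. Zilles, Models of active learning in group-structured state spaces, Information and Computation 208 (2010) 364–384.

[6] G. Cai, D. Qiu, Optimal separation in exact query complexities for Simon's problem, arXiv:1610.01920, 2016.

[7] X. Deng, C. H. Papadimitriou, Exploring an unknown graph, in: Proc. 31st IEEE Symposium on Foundations of Computer Science, 1990.

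[8] S. Koenig, Y. Smirnov, Graph learning with a nearest neighbor approach, in: Proc. 9th Annual Conference on Computational Learning Theory, 1996, pp. 19–28.

[9] A. Nayak, Deterministic algorithms for the hidden subgroup problem, arXiv:2104.14436, 2021.

[10] D. R. Simon, On the power of quantum computation, SIAM Journal on Computing 26 (1997) 1474–1483.
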